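# Memory in Rabin and Streett games: when are exponentially many states enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabin and Streett games with $n$ positions and $k$ pairs can be decided in time $2^n\mathrm{poly}(n,k)$. We ask whether the player with the Streett objective can also *win* with $2^{O(n)}$ memory states. The answer depends on the cycles of the arena. If no strongly connected component contains two vertex-disjoint cycles, in particular if the arena has cycle rank one, then $32^n$ states suffice for every $k$. Such a strategy can be constructed in time $32^n\mathrm{poly}(n,k)$. On arenas of cycle rank two and out-degree two, the player may need $(\log(k/n))^{\Omega(n)}$ states, for every $k$ between a sufficiently large constant multiple of $n$ and $2^n$. This is $2^{\Omega(n\log\log n)}$ for $n^2$ pairs. For $2^{n^{\Omega(1)}}$ pairs it is $2^{\Omega(n\log n)}$, which matches the latest appearance record up to the constant in the exponent. We also show that the smallest strongly fair scheduler for a hypergraph has exactly one state for each acyclic orientation.

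**Key words.** Rabin games, Streett games, KL games, finite state strategies, synthesis, fair scheduling.

## 1. Introduction

A game on a finite graph poses two algorithmic problems. The decision problem asks who wins. The synthesis problem asks for a machine that wins, and its cost is at least the size of that machine. For Rabin and Streett games, the classical bounds for both problems contain a factorial.

Liang, Khoussainov, and Xiao [12] removed the factorial from the decision problem. Their dynamic programming algorithm is single exponential in the number of positions and linear in the number of pairs. They also remark that the opponent of the Rabin player might use a large memory, even when the out-degree is bounded. This suggests the question of the present paper:

> *Is the memory needed to win a Streett objective also single exponential in the number of positions?*

We first fix the terminology, and then compare our answer with what is known.

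### 1.1. Arenas, Rabin games, and finite state strategies

An **arena** is a bipartite directed graph $\mathcal A=(V_0,V_1,E)$ in which every position has a successor. We write $V=V_0\cup V_1$ and $n=|V|$, and $E(v)$ is the set of successors of $v$. Player $\sigma$ moves the token from the positions in $V_\sigma$. A **play** is an infinite path $\rho$, and $\mathsf{Inf}(\rho)$ is the set of positions that it visits infinitely often.

**Definition 1.1.** A **Rabin game** consists of an arena and pairs $(U_1,W_1),\dots,(U_k,W_k)$ of subsets of $V$. A set $X\subseteq V$ is **good** if, for every $i$,
$$X\cap U_i\neq\emptyset\ \Longrightarrow\ X\cap W_i\ne\emptyset .$$
Player 1 wins $\rho$ if $\mathsf{Inf}(\rho)$ is good, and Player 0 wins otherwise.

Thus Player 1 has the Streett objective. Exchanging the players turns our results into results on Streett games. The **KL games** of [12] are the Rabin games in which every $U_i$ is a singleton: the KL pair $(u,S)$ is the Rabin pair $(\{u\},V\setminus S)$.

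We use attractors and traps in the standard way, together with two facts. First, a union of good sets is good. Second, Rabin games are determined, and wherever Player 0 wins he has a memoryless winning strategy [5, 14]. The winning region of Player 1 is denoted by $Win_1$. She **fully wins** a game if she wins from all its positions.

**Definition 1.2.** A **finite state strategy** for Player 1 consists of a finite set $Q$ of states, an initial state, an update function $\delta:Q\times V\to Q$, and a move function $\nu:Q\times V_1\to V_0$ with $\nu(q,v)\in E(v)$. In the **configuration** $(q,v)$, the next position $w$ is $\nu(q,v)$ if $v\in V_1$, and is chosen by Player 0 otherwise. The next configuration is $(\delta(q,w),w)$.

**Definition 1.3** (Eggan [4]). An acyclic directed graph has **cycle rank** $0$. A strongly connected graph with a cycle has rank one more than the least rank obtained by deleting a vertex. The rank of any other graph is the largest rank of its strongly connected components.

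For example, an arena has cycle rank one if its plays proceed in rounds that start at the same position and contain no loops. A strongly connected component is **bottom** if no edge leaves it. Logarithms are to base two.

### 1.2. Our contributions in light of known bounds

The latest appearance record of Gurevich and Harrington [8] wins Muller games with $2^{O(n\log n)}$ states. Dziembowski, Jurdziński, and Walukiewicz [3] determined the memory that each Muller condition requires in the worst case over all arenas. For $k$ Streett pairs, $k!$ states suffice [3, 13]. The recent synthesis algorithm of Hausmann, Jurdziński, and Piterman [9] likewise has a factor $k!$ in its running time.

These results leave our question open. The linear-size games of [3] that require factorial memory have winning sets that are not closed under union, so they are not Streett games. Horn [11] showed that Streett objectives can require memory factorial in the number of pairs, but his arenas have quadratically many positions. In terms of $n$, the best earlier lower bound that we know is $2^{\Omega(n)}$, given by simple fairness games; see, for instance, [10].

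| Arenas and pairs | Known bound on the number of states | Our bound |
|---|---|---|
| Cycle rank one, any $k$ | at most $\min(k!,\,2^{O(n\log n)})$ | at most $32^n$ (Theorem 3.2) |
| Cycle rank two, $n^2$ pairs | at least $2^{\Omega(n)}$ | at least $2^{\Omega(n\log\log n)}$ (Theorem 4.6) |
| Cycle rank two, $2^{n^{\Omega(1)}}$ pairs | at least $2^{\Omega(n)}$ | at least $2^{\Omega(n\log n)}$ (Theorem 4.6) |

**1: Arenas of cycle rank one.** Our upper bound holds whenever no strongly connected component contains two vertex-disjoint cycles. It does not depend on the number of pairs, and it puts synthesis on these arenas in single exponential time. It also separates Streett objectives from Muller objectives, because the factorial example of [3] is played in rounds and can be drawn with cycle rank one.

**2: Arenas of cycle rank two.** One loop nested inside another already destroys the single exponential bound. This happens for KL games of out-degree two, as soon as $k/n$ tends to infinity. Hence the decision bound of [12] has no counterpart for the explicit synthesis of Player 1's strategies. When $k$ is unrestricted, the worst-case memory is
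$$2^{\Theta(n)}\ \text{ for cycle rank one},\qquad 2^{\Theta(n\log n)}\ \text{ for cycle rank two and for general arenas}.$$
For polynomially many pairs we do not have a matching upper bound.

**3: Fair schedulers.** Fischer and Paterson [7] proved that strongly fair scheduling of $p$ processes takes $p!$ states. Theorem 2.4 gives the exact number of states for every prescribed family of enabled sets. The automaton behind this theorem is the main tool for our upper bound.

## 2. Acyclic orientations and fair scheduling

An appearance record stores a linear order of all positions. In this section we store only the first element of each of some prescribed sets, and show that this information can be maintained without the order.

Fix a **hypergraph** $\mathcal H$, that is, a list $e_1,\dots,e_m$ of nonempty subsets of a finite set $B$.

**Definition 2.1.** An **orientation** of $\mathcal H$ is a map $h$ with $h(i)\in e_i$ for all $i$. Its digraph has the arcs $h(i)\to y$ for $y\in e_i\setminus\{h(i)\}$. The orientation is **acyclic** if this digraph is acyclic. Equivalently, there is a linear order of $B$ in which each $h(i)$ is the least element of $e_i$.

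Acyclic orientations correspond to the vertices of the hypergraphic polytope [1]. We include the short proof of the resulting bound.

**Lemma 2.2.** *The hypergraph $\mathcal H$ has at most $2^{m+|B|}$ acyclic orientations.*

*Proof.* Let $h$ be induced by a linear order with rank function $r$. Then $h$ is the unique orientation that minimises $\sum_i r(h(i))$. This sum depends only on the vector $(|h^{-1}(x)|)_{x\in B}$, so no other orientation has the same vector. There are at most $\binom{m+|B|-1}{m}$ such vectors. ∎

For a sequence $Z_0,Z_1,\dots$ of subsets of $B$, let $Z^\infty$ be the set of elements that belong to infinitely many $Z_t$.

**Lemma 2.3 (Pointer Lemma).** *There are two deterministic automata that read subsets of $B$ and whose states are the acyclic orientations of $\mathcal H$, with the following properties. Let $(h_t)$ and $(g_t)$ be their runs on $(Z_t)$, from arbitrary initial states. Then, for every $i$:*

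1. *If $e_i\not\subseteq Z^\infty$, then $h_t(i)$ is eventually constant and lies outside $Z^\infty$.*
2. *If $e_i\cap Z^\infty\neq\emptyset$, then $g_t(i)\in Z^\infty$ for all large $t$.*

*The transitions are computable in polynomial time.*

*Proof.* We start with the second automaton. Fix a linear order of $B$. On input $Z$, set $g(i)=\min(e_i\cap Z)$ whenever this intersection is nonempty, and leave the other values unchanged. To see that acyclicity is preserved, take an order inducing the old orientation and move $Z$ to its front, in the fixed order. Part 2 holds because $Z_t\subseteq Z^\infty$ for all large $t$.

For the first automaton, fix a cyclic order on each $e_i$. On input $Z$, we compute the new orientation $h'$ for $i=1,\dots,m$ in turn. Suppose that $h'(1),\dots,h'(i-1)$ have been chosen and that their digraph is acyclic. Call $x\in e_i$ **free** if this digraph has no path to $x$ from another element of $e_i$. Free elements exist, and choosing one as $h'(i)$ preserves acyclicity. The rule is:

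- If $h(i)$ is free and $h(i)\notin Z$, keep it.
- Otherwise, **advance** to the next free element in the cyclic order, making a full turn if necessary.

We prove Part 1 by induction on $i$. Put $F=B\setminus Z^\infty$, and assume that $e_i$ meets $F$. From some time on, the inputs avoid $F$, and every $e_j$ with $j<i$ that meets $F$ has a constant pointer in $F$. From then on, in the digraph of the first $i-1$ pointers, the arcs that end in $F$ start in $F$ and never change. So all paths that end in $F$ lie in one fixed acyclic digraph on $F$.

Choose $x\in e_i\cap F$ that is not reachable in this digraph from another element of $e_i\cap F$. Then $x$ is free at all later times. The $i$th pointer cannot jump over $x$, and it never advances from $x$. It therefore advances only finitely often. Its final value belongs to only finitely many inputs, since each such input would cause an advance. ∎

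A **fair scheduler** for $\mathcal H$ is a deterministic finite state machine that reads indices $i$ and answers each with an element of $e_i$. On every infinite input, if $i$ is read infinitely often, then every element of $e_i$ must be answered infinitely often. For graphs, scheduling by acyclic orientations goes back to Chandy and Misra [2].

**Theorem 2.4.** *The least number of states of a fair scheduler for $\mathcal H$ equals the number of acyclic orientations of $\mathcal H$.*

*Proof.* For the upper bound, use the first automaton of Lemma 2.3. Answer $i$ with $h(i)$, and feed $\{h(i)\}$ to the automaton. If some element of $e_i$ is answered only finitely often, then $h(i)$ settles on such an element. Hence $i$ is read only finitely often.

For the lower bound, take a fair scheduler and an order $x_1<\dots<x_p$ of $B$. Let $L_r$ be the set of indices $i$ such that $e_i$ avoids $x_1,\dots,x_r$. Let $Q_0$ be the set of reachable states. We construct nonempty sets $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_p$, where $Q_r$ is closed under inputs from $L_r$.

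Consider the graph on $Q_{r-1}$ formed by the transitions with input in $L_{r-1}$ and answer other than $x_r$. Let $Q_r$ be a bottom component of this graph. It is closed under $L_r$, since these inputs are never answered by $x_r$. Every edge of the graph that starts in $Q_r$ lies on a cycle, so by fairness its input set does not contain $x_r$. Thus all states of $Q_r$ answer $x_r$ to all inputs in $L_{r-1}\setminus L_r$.

A state in $Q_p$ therefore answers every $i$ with the least element of $e_i$. Distinct acyclic orientations give distinct states. ∎

For games we need a scheduler that eventually serves only what is being requested. A **dispatcher** for $\mathcal H$ is a deterministic automaton whose state at time $t$ determines a proposal $p_t(i)\in e_i$ for every $i$. It then reads a set $A_t\subseteq B$ of **requested** elements and a set $S_t\subseteq B$ of **served** elements. The index $i$ is **used** at time $t$ if $p_t(i)\in S_t$.

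**Lemma 2.5 (Dispatcher Lemma).** *There is a dispatcher with at most $2^{|B|}4^{m+|B|}$ states such that, on every run from any state, each index $i$ that is used infinitely often satisfies the following:*

- (a) *$e_i\cap A^\infty\subseteq S^\infty$.*
- (b) *If $e_i\cap A^\infty\ne\emptyset$, then $p_t(i)\in A^\infty$ at all large times $t$ at which $i$ is used.*

*Proof.* A state is a triple $(P,h,g)$. Here $P\subseteq B$ is the set of pending elements, and $h,g$ are states of the two automata of Lemma 2.3. The proposal for $i$ is $h(i)$ if $h(i)\in P$, and $g(i)$ otherwise. On input $(A,S)$, the first automaton reads $Z=B\setminus(P\setminus S)$, the second reads $A$, and $P$ becomes $(P\setminus S)\cup A$. Lemma 2.2 bounds the number of states.

For (a), suppose that $x\in e_i\cap A^\infty$ and $x\notin S^\infty$. Then $x\in P_t\setminus S_t$ for all large $t$, so $x\notin Z^\infty$. By Lemma 2.3, $h_t(i)$ settles on an element $y\notin Z^\infty$. For all large $t$ we then have $y\in P_t\setminus S_t$, so $y$ is proposed and not served. This contradicts the assumption on $i$.

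For (b), an element outside $A^\infty$ belongs to $P_t\cap S_t$ only finitely often. If $i$ is used at a large time $t$, then its proposal either belongs to $P_t\cap S_t$ or equals $g_t(i)$. In both cases it belongs to $A^\infty$. ∎

## 3. Single exponential strategies for Rabin and Streett games

### 3.1. Arenas without disjoint cycles

Suppose that Player 1 wins from some position. For each memoryless strategy $\tau$ of Player 0, fix a play that is consistent with $\tau$ and won by Player 1. Let $K(\tau)$ be its infinity set. This set is good and closed under $\tau$. It is strongly connected, and contains a cycle, in the graph $\mathcal A_\tau$ obtained by deleting the edges of Player 0 that $\tau$ does not use.

Our strategy makes the infinity set of the actual play a union of sets $K(\tau)$. It runs two dispatchers. For $\sigma\in\{0,1\}$, the dispatcher $D_\sigma$ has ground set $V_{1-\sigma}$ and one set $E(v)$ for each $v\in V_\sigma$. Its proposals thus form a memoryless strategy of Player $\sigma$. Visits to positions are requests for $D_0$ and services for $D_1$, while the sets $K(\tau)$ play the opposite roles.

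> **Memory:** the states of $D_0$ and $D_1$.
>
> **At time $t$, with the token on $v_t$:**
>
> 1. Let $\tau_t$ be the strategy proposed by $D_0$, and put $K_t=K(\tau_t)$.
> 2. If $v_t\in V_1$, move to the proposal $v_{t+1}$ of $D_1$ for $v_t$. Otherwise Player 0 chooses $v_{t+1}$.
> 3. Update $D_0$ with requested set $\{v_{t+1}\}\cap V_1$ and served set $K_t\cap V_1$.
> 4. Update $D_1$ with requested set $K_t\cap V_0$ and served set $\{v_{t+1}\}\cap V_0$.

*Figure 1. The strategy of Player 1.*

**Lemma 3.1.** *Suppose that the arena has no two vertex-disjoint cycles and that Player 1 wins from some position. Then the strategy in Figure 1 has at most $32^n$ states and wins from every configuration.*

*Proof.* By Lemma 2.5, the number of states is at most $2^{|V_1|}4^n\cdot2^{|V_0|}4^n=32^n$.

Consider a play consistent with the strategy, and let $I$ be its infinity set. Let $T$ be the set of strategies that occur infinitely often as $\tau_t$, and put $J=\bigcup_{\tau\in T}K(\tau)$. The set $J$ is good, so it suffices to prove that $I=J$. Note that
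$$(A^\infty,S^\infty)=(I\cap V_1,\ J\cap V_1)\ \text{ for }D_0,\qquad (A^\infty,S^\infty)=(J\cap V_0,\ I\cap V_0)\ \text{ for }D_1 .$$

We first show that $K(\tau)\subseteq I$ for each $\tau\in T$. Both sets contain a cycle, so they intersect. By strong connectivity, it is enough to take an edge $(v,w)$ of $\mathcal A_\tau$ inside $K(\tau)$ with $v\in I$, and to show that $w\in I$.

- Let $v\in V_1$. The index $v$ is used in $D_1$ at every visit to $v$, and $w\in E(v)\cap J$. Property (a) gives $w\in I$.
- Let $v\in V_0$. Whenever $\tau_t=\tau$, the index $v$ is used in $D_0$ with proposal $w$. Since $v\in I$, the set $E(v)$ meets $I$. Property (b) gives $w\in I$.

Thus $\emptyset\ne J\subseteq I$. The edges traversed infinitely often form a strongly connected graph on $I$. For the reverse inclusion, it is therefore enough to take such an edge $(v,w)$ with $v\in J$, and to show that $w\in J$.

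- Let $v\in V_0$. The index $v$ is used in $D_0$ whenever $v\in K_t$, and $w\in E(v)\cap I$. Property (a) gives $w\in J$.
- Let $v\in V_1$. The index $v$ is used infinitely often in $D_1$ with proposal $w$. Since $v\in J$, the set $E(v)$ meets $J$. Property (b) gives $w\in J$. ∎

### 3.2. Application to arenas of cycle rank one

**Theorem 3.2.** *Consider a Rabin game with $n$ positions and $k$ pairs in which no strongly connected component contains two vertex-disjoint cycles. This holds, in particular, if the cycle rank is one. Then Player 1 has a strategy with at most $32^n$ states that wins from every position of $Win_1$. Its tables can be computed in time $32^n\mathrm{poly}(n,k)$.*

*Proof.* Put $R_1=Win_1$. Player 0 cannot leave this subarena, and Player 1 fully wins on it. Given a nonempty subarena $R_i$ that she fully wins, let $C_i$ be a bottom component of $R_i$. Let $B_i$ be her attractor to $C_i$ within $R_i$, and put $R_{i+1}=R_i\setminus B_i$. She cannot leave $C_i$ or $R_{i+1}$ within $R_i$, so she fully wins on both. Continue until no positions remain.

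On $B_i\setminus C_i$, Player 1 follows a memoryless attractor strategy. On $C_i$ she follows the strategy of Lemma 3.1, with a separate memory for each $i$. The number of states is at most $\prod_i32^{|C_i|}\le32^n$.

Along a play, the index of the set $B_i$ containing the token never increases. Once the index is constant, the token reaches $C_i$ and stays there. Player 1 then wins by Lemma 3.1.

The set $Win_1$ can be computed in time $O((kn+2^n|E|)n)$ by [12, Theorem 4.14]. A set $K(\tau)$ can be computed in time $\mathrm{poly}(n,k)$ by the nonemptiness test for Streett automata [6]. Hence each entry of the tables takes polynomial time, and we generate the entries for the states reachable from the initial one. ∎

The bound is optimal up to the base. Given $\mathcal H$, let Player 0 move from a central position to a set $e_i$. Player 1 then moves to an element $x\in e_i$, and the token returns to the centre through one more position. Take the pairs $(\{e_i\},\{x\})$ for $x\in e_i$. This arena has cycle rank one, Player 1 wins, and each of her finite state winning strategies gives a fair scheduler with no more states. For $m$ disjoint two-element sets, the arena has $3m+2$ positions and Theorem 2.4 requires $2^m$ states.

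## 4. Superexponential lower bounds for cycle rank two

We now construct games in which Player 0 can divert the token into one of many inner loops. To leave a loop safely, Player 1 must try its gates in the right order. She can protect herself in two ways: by remembering the order, or by remembering which of her moves have recently been diverted. We arrange that both kinds of knowledge encode the same large table.

### 4.1. The games

Fix integers $b\ge2$ and $M\ge1$, and write $[b]=\{1,\dots,b\}$. Let the set $O$ of **options** and the set $\Gamma$ of **gates** be two copies of $[b]\times\mathbb Z_{4b}$. The gate $(i,z)$ belongs to **block** $i$. Put
$$\kappa_i=4b^2-ib\qquad(0\le i\le b+1).$$
These numbers are positive and strictly decreasing, and $\kappa_0=|O|$.

A **word** $d$ consists of **data sets** $D_{i,j}\subseteq\mathbb Z_{4b}$ for $i,j\in[b]$, and an **address** $A\subseteq O$. We write it as a string of $4b^3+4b^2$ membership bits. For each $\ell\in[b]$, a word determines three objects.

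- Its **weight** $w=w_\ell(d)$ is the largest $w\in\{0,\dots,b\}$ such that $|D_{i,j}|=\ell$ for all $i\le w$ and all $j$.
- Its set of **enabled options** $R_\ell(d)$ is $A$ if $|A|>\kappa_{w+1}$, and $O$ otherwise. This set is nonempty.
- Its **gate list** consists, for $i=w,w-1,\dots,1$ in turn, of the gates
$$\Big(i,\sum D_{i,1}\Big),\ \dots,\ \Big(i,\sum D_{i,b}\Big),$$
followed by all gates in a fixed order. The sums are taken in $\mathbb Z_{4b}$, and repetitions are allowed.

For $Z\subsetneq\Gamma$, let $\mathrm{first}_\ell(d,Z)$ be the first gate of this list outside $Z$.

The game $\mathcal G_{b,M}$ has a start position $s$ and $M$ disjoint copies of the remaining positions in the table below. Here $\beta$ ranges over the bits of a word, $\ell\in[b]$, $o\in O$, and $\gamma\in\Gamma$.

| Position | Owner | Successors |
|---|---|---|
| $s$ | 0 | the first bit position of each copy |
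| $\mathit{bit}(\beta)$ | 0 | $\mathit{zero}(\beta)$, $\mathit{one}(\beta)$ |
| $\mathit{zero}(\beta)$, $\mathit{one}(\beta)$ | 1 | the next bit position, or $\mathit{select}$ after the last bit |
| $\mathit{select}$ | 0 | all $\mathit{room}_\ell$ |
| $\mathit{room}_\ell$ | 1 | all $\mathit{opt}_\ell(o)$ |
| $\mathit{opt}_\ell(o)$ | 0 | $s$, $\mathit{div}_\ell(o)$ |
| $\mathit{div}_\ell(o)$ | 1 | $\mathit{hall}_\ell$ |
| $\mathit{hall}_\ell$ | 1 | all $\mathit{gate}_\ell(\gamma)$ |
| $\mathit{gate}_\ell(\gamma)$ | 0 | $\mathit{exit}_\ell(\gamma)$, $\mathit{shut}_\ell(\gamma)$ |
| $\mathit{shut}_\ell(\gamma)$ | 1 | $\mathit{hall}_\ell$ |
| $\mathit{exit}_\ell(\gamma)$ | 1 | $s$ |

In a round, Player 0 chooses a copy, a word, and a room, and Player 1 chooses an option. Player 0 either ends the round or **diverts** the option to the hall. In the hall, Player 1 tries gates until Player 0 lets her exit.

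We replace each choice among more than two successors by a binary tree with the same owner. We then subdivide each edge whose ends have the same owner by a position of the other player. The result is a bipartite arena of out-degree two with $O(Mb^3)$ positions. After $s$ is deleted, each strongly connected component with a cycle has a hall that lies on all its cycles. So the cycle rank is at most two. It equals two because the arena is strongly connected and has disjoint cycles.

A set $X$ of positions **contains** a word in a given copy if it contains the $\mathit{zero}$ and $\mathit{one}$ positions that spell the word. We declare $X$ good if the following hold in every copy and for all $\ell,o,\gamma$.

- **(C1)** If $\mathit{opt}_\ell(o)\in X$, then $X$ contains a word $d$ with $o\in R_\ell(d)$.
- **(C2)** If $\mathit{exit}_\ell(\gamma)\in X$, then $\gamma=\mathrm{first}_\ell(d,Z)$ for some word $d$ and some $Z\subsetneq\Gamma$ such that $X$ contains $d$, all $\mathit{div}_\ell(o')$ with $o'\in R_\ell(d)$, and all $\mathit{shut}_\ell(\gamma')$ with $\gamma'\in Z$.
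- **(C3)** If $\mathit{hall}_\ell\in X$, then $X$ contains some position $\mathit{exit}_\ell(\gamma')$ or all positions $\mathit{shut}_\ell(\gamma')$.

**Lemma 4.1.** *The game $\mathcal G_{b,M}$ is a KL game with $M\cdot2^{O(b^3)}$ pairs, and Player 1 wins it from $s$.*

*Proof.* Let $N$ be the set of positions of one copy. Each requirement has the form $u\in X\Rightarrow f(X\cap N)$, where $f$ is a monotone predicate. It is expressed by the Rabin pairs $(\{u\},N\setminus S)$, taken over all $S\subseteq N$ for which $f(S)$ is false. This gives at most $|N|2^{|N|}$ pairs for each copy.

To prove that Player 1 wins, it suffices to defeat every memoryless strategy of Player 0. Such a strategy fixes a copy, a word $d$, a room $\ell$, the set of diverted options, and the set $Z$ of shut gates. There are three cases.

1. Some option in $R_\ell(d)$ is not diverted. Player 1 always chooses it.
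2. All of $R_\ell(d)$ is diverted and $Z=\Gamma$. She enters the hall and cycles through all gates forever.
3. All of $R_\ell(d)$ is diverted and $Z\ne\Gamma$. She cycles through the options in $R_\ell(d)$. In each round she tries all gates of $Z$ and then exits through $\mathrm{first}_\ell(d,Z)$.

In each case the infinity set satisfies (C1)–(C3). ∎

### 4.2. Nesting Lemma

A **regime** is a set of edges of Player 0 that includes at least one edge from each of his positions. The next lemma is a form of the nested component argument used for memory lower bounds in [3].

**Lemma 4.2 (Nesting Lemma).** *Fix a finite state strategy of Player 1 that wins from $s$. Let $H_1\supseteq\dots\supseteq H_r$ be regimes, and suppose that, using $H_r$, Player 0 can force the token to $s$ from every position. Then there is a reachable configuration $(q,s)$ with the following property. For every $i$, the set of all positions reachable from $(q,s)$ under the strategy and the regime $H_i$ is good.*

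*Proof.* Let $C_0$ be the set of configurations reachable from the initial one. For $i\geq1$, let $C_i$ be a bottom component of the configuration graph on $C_{i-1}$ in which Player 0 is restricted to $H_i$. The set $C_r$ contains a configuration $(q,s)$, and the configurations reachable from it under $H_i$ are exactly those of $C_i$. Some play consistent with the strategy reaches $C_i$ and then tours all of $C_i$ forever. Player 1 wins this play, so the set of positions of $C_i$ is good. ∎

We apply the lemma to many different chains of regimes.

**Definition 4.3.** A **table** is an array $(x_{\ell,i,j})_{\ell,i,j\in[b]}$ over $\mathbb Z_{4b}$ with the following properties, where $x_{0,i,j}=0$ and $y_{\ell,i,j}=x_{\ell,i,j}-x_{\ell-1,i,j}$.

- **(T1)** For fixed $i,j$, the values $y_{1,i,j},\dots,y_{b,i,j}$ are distinct.
- **(T2)** For fixed $\ell,j$, the values $x_{\ell,1,j},\dots,x_{\ell,b,j}$ are distinct.
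- **(T3)** For fixed $\ell,i$, the values $x_{\ell,i,1},\dots,x_{\ell,i,b}$ are distinct.

When the entries are chosen in lexicographic order, each property excludes at most $b-1$ of the $4b$ values. Hence there are at least $(b+1)^{b^3}$ tables.

A table determines the sets
$$
\begin{aligned}
Y_{\ell,i,j}&=\{y_{1,i,j},\dots,y_{\ell,i,j}\}\subseteq\mathbb Z_{4b},\\
K_{\ell,i}&=O\setminus\{(j,x_{\ell,i',j}) : 1\le i'\le i,\ j\in[b]\},\\
Z_{\ell,i,j}&=\{(i',z)\in\Gamma: i'>i\}\cup\{(i,x_{\ell,i,j'}): j'<j\}.
\end{aligned}
$$
By (T1), the set $Y_{\ell,i,j}$ has size $\ell$ and sum $x_{\ell,i,j}$. By (T2), $|K_{\ell,i}|=\kappa_i$, where $K_{\ell,0}=O$. By (T3), the gate $(i,x_{\ell,i,j})$ is outside $Z_{\ell,i,j}$.

Call a move of Player 0 **optional** if it sets a bit to one, diverts an option, or shuts a gate. Let $\mathbf x$ be a tuple of $M$ tables. For $a\in[M]$ and $\ell,i,j\in[b]$, we define a regime $H(a,\ell,i,j)$ from the $a$th table. It allows all moves that are not optional. It allows all optional moves in copies before $a$, and none in copies after $a$. In copy $a$ the rules are:

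- The address is arbitrary, and the data must satisfy $D_{i',j'}\subseteq Y_{\ell,i',j'}$ for all $i',j'$.
- All optional moves are allowed in rooms before $\ell$ and their halls. None are allowed in rooms after $\ell$ and their halls.
- In room $\ell$, Player 0 may divert the options in $K_{\ell,i}$ and shut the gates in $Z_{\ell,i,j}$.

These regimes increase under inclusion along the lexicographic order of $(a,\ell,-i,j)$. Player 0 can always return the token to $s$ without optional moves.

Now fix a finite state strategy that wins from $s$. For each tuple $\mathbf x$, let $q(\mathbf x)$ be a state given by Lemma 4.2 for this chain of regimes.

### 4.3. Reading the tables from a memory state

The **row** $(a,\ell,i)$ of $\mathbf x$ is the sequence $(x_{\ell,i,1},\dots,x_{\ell,i,b})$ in its $a$th table. We order the $Mb^2$ rows lexicographically. We will show that $q(\mathbf x)$ and the earlier rows leave few possibilities for the next row.

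Fix $(a,\ell,i)$ and a set $A\subseteq O$ with $|A|>\kappa_i$. Let $d_A$ be the word with address $A$ and data
$$D_{i',j}=Y_{\ell,i',j}\ \text{ for } i'<i,\qquad D_{i',j}=\emptyset\ \text{ for } i'\ge i.$$
Then $w_\ell(d_A)=i-1$, and so $R_\ell(d_A)=A$. The **experiment with $A$** is the following play from $(q(\mathbf x),s)$.

1. Player 0 repeatedly chooses copy $a$, the word $d_A$, and room $\ell$. He ends each round without diverting, until Player 1 chooses an option in $A$. Call this option $o(A)$.
2. He diverts $o(A)$, and then shuts every gate that she tries.

The **record** of the experiment lists the distinct gates of blocks at most $i$ that she tries, in the order of their first trial. The whole experiment is determined by $(a,\ell,i)$, the set $A$, the state $q(\mathbf x)$, and the earlier rows.

**Lemma 4.4.** *The first phase of the experiment ends. If $o(A)\in K_{\ell,i}$, then the record begins with*
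$$(i,x_{\ell,i,1}),\ \dots,\ (i,x_{\ell,i,b}).$$

*Proof.* The configuration $(q(\mathbf x),s)$ is reachable, so Player 1 wins the experiment. If the first phase never ended, then $d_A$ would be the only word contained in the infinity set. By (C1), an option chosen infinitely often would belong to $R_\ell(d_A)=A$, a contradiction.

Now suppose that $o(A)\in K_{\ell,i}$. Let $j\in[b]$, assume that the first $j-1$ entries of the record are as claimed, and put $Z=Z_{\ell,i,j}$. Since $Z\ne\Gamma$, condition (C3) forces Player 1 to try a gate outside $Z$. Let $\gamma$ be the first such gate. It is the $j$th entry of the record.

Up to this moment, Player 0 has obeyed the regime $H(a,\ell,i,j)$, and this regime allows him to let her exit through $\gamma$. Hence $\mathit{exit}_\ell(\gamma)$ belongs to the good set $X$ that Lemma 4.2 provides for this regime. The positions $\mathit{one}$, $\mathit{div}$, and $\mathit{shut}$ are entered only by optional moves, so $X$ contains only those that the regime allows. Thus (C2) gives a word $d$ and a set $Z'\subseteq Z$ such that
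$$\gamma=\mathrm{first}_\ell(d,Z'),\qquad R_\ell(d)\subseteq K_{\ell,i},\qquad D_{i',j'}\subseteq Y_{\ell,i',j'}\ \text{ for all }i',j'.$$

Let $w=w_\ell(d)$. Since $K_{\ell,i}\ne O$, the definition of enabled options gives
$$\kappa_{w+1}<|R_\ell(d)|\le\kappa_i .$$
Therefore $w\ge i$. Each $D_{i,j'}$ then has size $\ell$, so it equals $Y_{\ell,i,j'}$ and has sum $x_{\ell,i,j'}$.

Consequently the gate list of $d$ begins with gates of blocks greater than $i$, followed by $(i,x_{\ell,i,1}),\dots,(i,x_{\ell,i,b})$. Its first entry outside $Z$ is $(i,x_{\ell,i,j})$. But $\gamma\notin Z$, and all entries before the first occurrence of $\gamma$ lie in $Z'\subseteq Z$. Hence $\gamma=(i,x_{\ell,i,j})$. ∎

**Lemma 4.5.** *Every finite state strategy of Player 1 that wins $\mathcal G_{b,M}$ from $s$ has at least $(b+1)^{M(b^3-b^2)}$ states.*

*Proof.* Fix a state $q$ and the rows before $(a,\ell,i)$. Consider the tuples $\mathbf x$ that have these rows and satisfy $q(\mathbf x)=q$. They share the set $K_{\ell,i-1}$ and all the experiments for this row. Define
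$$A_0=K_{\ell,i-1},\qquad o_r=o(A_{r-1}),\qquad A_r=A_{r-1}\setminus\{o_r\}\qquad(r=1,\dots,b).$$
These experiments are defined, because $|A_{r-1}|=\kappa_i+b-r+1>\kappa_i$. There are two cases for $\mathbf x$.

1. Some $o_r$ belongs to $K_{\ell,i}$. By Lemma 4.4, the record of the experiment with $A_{r-1}$ determines the row. This accounts for at most $b$ rows.
2. No $o_r$ belongs to $K_{\ell,i}$. The $o_r$ are distinct, so
$$\{o_1,\dots,o_b\}=K_{\ell,i-1}\setminus K_{\ell,i}=\{(j,x_{\ell,i,j}):j\in[b]\}.$$
This accounts for at most one row.

So, given the state and the earlier rows, each row has at most $b+1$ possible values. A state therefore equals $q(\mathbf x)$ for at most $(b+1)^{Mb^2}$ tuples. There are at least $(b+1)^{Mb^3}$ tuples, and the bound follows. ∎

### 4.4. Applications to Rabin, Streett, and KL games

**Theorem 4.6.** *There are constants $c,\varepsilon>0$ such that the following holds whenever $cn\le k\le2^n$. There is a KL game, and hence a Rabin game, with at most $n$ positions, at most $k$ pairs, out-degree two, and cycle rank two, in which Player 1 wins from a position $s$ and every finite state strategy that wins from $s$ has at least*
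$$\big(\log(k/n)\big)^{\varepsilon n}$$
*states.*

*Proof.* Choose $c_0\ge8$ such that $\mathcal G_{b,M}$ always has at most $c_0Mb^3$ positions and at most $M2^{c_0b^3}$ pairs. Put $c=2^{c_0^2}$ and $L=\log(k/n)$, so that $c_0^2\le L\le n$. Take
$$b=\big\lfloor(L/c_0)^{1/3}\big\rfloor\ge2,\qquad M=\big\lfloor n/(c_0b^3)\big\rfloor\ge1 .$$
The game has at most $n$ positions and at most $n2^L=k$ pairs. Also, $M(b^3-b^2)\ge Mb^3/2\ge n/(4c_0)$ and $b+1\ge(L/c_0)^{1/3}\ge L^{1/6}$. Lemmas 4.1 and 4.5 give the theorem with $\varepsilon=1/(24c_0)$. ∎

**Corollary 4.7.** *The following hold for the Streett player, already on arenas of out-degree two and cycle rank two.*

1. *With at most $n^2$ pairs, she may need $2^{\Omega(n\log\log n)}$ states. Hence no algorithm can always list the states of a winning strategy for her in time $2^{O(n)}\mathrm{poly}(k)$.*
2. *For every fixed $0<\delta\le1$, with at most $2^{n^\delta}$ pairs, the worst-case number of states is $2^{\Theta(n\log n)}$.*

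*Proof.* Apply Theorem 4.6 with $k=n^2$ and with $k=\lfloor2^{n^\delta}\rfloor$. The upper bound in Part 2 is given by the latest appearance record [8]. ∎

## 5. Conclusion

Measured by the number of positions, deciding a Streett game is single exponential, while a winning finite state strategy may need $2^{\Theta(n\log n)}$ states. This gap is absent at cycle rank one and present at cycle rank two.

The exact dependence on the number of pairs remains open. We do not know whether $2^{O(n)}$ states suffice on all arenas when $k=O(n)$. For polynomially many pairs, the worst case lies between $2^{\Omega(n\log\log n)}$ and $2^{O(n\log n)}$. It would also be interesting to know whether Theorem 3.2 extends, with a larger base, to arenas with a bounded number of disjoint cycles.

## References

[1] C. Benedetti, N. Bergeron, and J. Machacek, *Hypergraphic polytopes: combinatorial properties and antipode*, Journal of Combinatorics, 10 (2019), pp. 515–544.

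[2] K. M. Chandy and J. Misra, *The drinking philosophers problem*, ACM Transactions on Programming Languages and Systems, 6 (1984), pp. 632–646.

[3] S. Dziembowski, M. Jurdziński, and I. Walukiewicz, *How much memory is needed to win infinite games?*, in LICS 1997, pp. 99–110.

[4] L. C. Eggan, *Transition graphs and the star-height of regular events*, Michigan Mathematical Journal, 10 (1963), pp. 385–397.

[5] E. A. Emerson and C. S. Jutla, *The complexity of tree automata and logics of programs*, SIAM Journal on Computing, 29 (1999), pp. 132–158.

[6] E. A. Emerson and C.-L. Lei, *Modalities for model checking: branching time logic strikes back*, Science of Computer Programming, 8 (1987), pp. 275–306.

[7] M. J. Fischer and M. S. Paterson, *Storage requirements for fair scheduling*, Information Processing Letters, 17 (1983), pp. 249–250.

[8] Y. Gurevich and L. Harrington, *Trees, automata, and games*, in STOC 1982, pp. 60–65.

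[9] D. Hausmann, M. Jurdziński, and N. Piterman, *Solving Streett and Emerson-Lei games with universal trees*, arXiv:2608.16500, 2026.

[10] D. Hausmann, N. Piterman, I. Sağlam, and A.-K. Schmuck, *Doubly fair parity games*, arXiv:2310.13612, 2023.

[11] F. Horn, *Streett games on finite graphs*, in 2nd Workshop on Games in Design and Verification, 2005.

[12] Z. Liang, B. Khoussainov, and M. Xiao, *Deciding regular games: a playground for exponential time algorithms*, arXiv:2405.07188, 2024; also in MFCS 2025, LIPIcs 345, article 66. Theorem numbers refer to the arXiv version.

[13] N. Piterman and A. Pnueli, *Faster solutions of Rabin and Streett games*, in LICS 2006, pp. 275–284.

[14] W. Zielonka, *Infinite games on finitely coloured graphs with applications to automata on infinite trees*, Theoretical Computer Science, 200 (1998), pp. 135–183.
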